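# Massive Activations from Bounded Updates: Two Barriers for the ∞-Width Theory of Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam moves every weight by a bounded amount. Does this keep the activations of a wide network bounded? Yang and Littwin proved that the maximal update parametrization (μP) is stable when Adam's $\epsilon$ scales like a typical gradient entry and the number of steps is fixed. Here we show that both restrictions guard against a real failure, already with two hidden layers of width $n$.

1. Let $\epsilon$ be smaller by a factor $n^{-\kappa}$. One step on two nearby inputs then gives a ReLU network activations of size $n^{\min(\kappa,1/2)+o(1)}$. This exponent is optimal, and for SGD it is $0$.
2. For $\mathrm{relu}^p$ with $p\ge2$, the feature kernel itself diverges. Scale-invariant Adam is stable uniformly over datasets only if the input learning rate drops to $n^{-(p-1)/2p}$, and this suffices. With a bottleneck layer, the divergence occurs on one fixed dataset.
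3. Under all of Yang and Littwin's assumptions, approximating the limit at step $t$ can require width $\exp(2^t/t^2)$.

# 1 Introduction

In the Tensor Programs picture of a wide network, every activation vector looks like $n$ iid draws from a single random variable, its *ket*. Yang and Littwin [1] extended this picture from SGD [2] to Adam, and used it to classify the stable ways of scaling an adaptive optimizer with width.

Their proofs need a smooth update function, which for Adam means that $\epsilon$ is comparable to a typical gradient entry. They also need the number of steps to be independent of $n$. Both conditions look like conveniences. In practice $\epsilon$ is meant to be negligible, and the μP rules of [3] treat Adam as scale invariant. Extensions to ReLU and to sign updates are anticipated in [1, §2.3, §2.8].

**Do Bounded Updates Give Bounded Activations?** With one hidden layer they do. With two they need not. A hidden matrix with entries of size $n^{-1/2}$ maps a typical $\pm1$ vector to entries of size $1$. It maps the sign pattern of one of its own rows to an entry of size $\sqrt n$.

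Backpropagation produces such a sign pattern whenever the backward signal is carried by few neurons. That gradient may be so small that SGD barely responds, but Adam rescales it to full size. We show that this happens on data chosen without any knowledge of the weights. A vanishing fraction of the neurons then holds a constant fraction of the squared norm. We call this *condensation*.

**Contributions**

- We prove that one Adam step causes condensation (Theorem 2.3), and find the exact worst-case exponent of the largest ReLU activation (Corollary 2.5).
- For $\mathrm{relu}^p$ with $p\ge2$, we show that the scaling of $\epsilon$ in [1] cannot be lowered by any power of $n$ without losing stability uniformly over datasets. We find the exact learning rate that restores it at $\epsilon=0$ (Theorem 2.7).
- We give a fixed architecture and dataset for which every power-law scaling of $\epsilon$ either freezes a parameter in the first step or makes the features diverge (Theorem 2.8).
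- With $\epsilon$ scaled as in [1], we prove that the required width can be doubly exponential in the training time (Theorem 2.9).

## 1.1 Related Work

**Outlier Features.** Neurons with very large activations are well documented in language models [5, 6], and Adam has been proposed as a cause [7]. The closest work is that of He et al. [8]. They find experimentally that outliers are stronger under Adam than under SGD, weaker for larger $\epsilon$, and strongest in layers where different inputs have nearly equal representations. Our bounds have the same three dependences. We know of no earlier proof that Adam in μP produces outliers growing as a power of the width.

**Scaling Adam with Width.** Everett et al. [4] show that too large an $\epsilon$ harms wide networks. They propose either rescaling it or switching to a scale-invariant update. Our results separate these two remedies.

**Width versus Training Time.** Mosig García [9] proves convergence rates for gradient descent in the NTK parametrization, and gives an example whose $L^p$ error is of order one after $\log_2n+O(1)$ steps. Wang and Yang [10] construct shallow mean-field networks that leave their limit after polylogarithmically many steps. Our example fails in probability after about $\log_2\log n$ steps, with bounded updates.

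**Borrowed Ideas.** The square-root sensitivity of ReLU gradients to the input is known [11, 12]. The $\sqrt n$ gain from a sign vector underlies the fast gradient sign attack [13]. Section 3 uses Gaussian conditioning [14, 15]. The recursion in Section 4 is a noisy form of tensor power iteration [16].

## 1.2 Notations

Products and functions of vectors are entrywise. For $x,y\in\mathbb R^n$ put
$$\langle x,y\rangle=\frac1n\sum_\alpha x_\alpha y_\alpha,\qquad |x|_q=\Big(\frac1n\sum_\alpha|x_\alpha|^q\Big)^{1/q},\qquad |x|_\infty=\max_\alpha|x_\alpha|.$$
The symbol $\|\cdot\|$ denotes the unnormalized Euclidean or operator norm. For $S\subseteq[n]$ and $2\le q\le\infty$, Hölder's inequality gives
$$|1_Sx|_2\le(\#S/n)^{1/2-1/q}\,|x|_q.\tag{1}$$

We write $X=O_P(a)$ if $X/a$ is tight, $X=\Omega_P(a)$ if $a/X$ is tight, and $\Theta_P$ for both. Constants $c,C>0$ never depend on $n$. We use that an $n\times n$ matrix $W$ with iid $\mathcal N(0,1/n)$ entries has $\|W\|\le3$ with probability tending to one, and that every moment of $\|W\|$ is bounded.

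# 2 Exposition of Main Results

## 2.1 Setup

Fix an integer $p\ge1$ and let $\phi=\mathrm{relu}^p$, with $\phi'(0)=0$. Thus $p=1$ is ReLU and $p=2$ is squared ReLU [17]. On input $\xi\in\mathbb R^d$, the forward and backward passes are
$$a=U\xi,\quad x=\phi(a),\quad h=Wx,\quad f(\xi)=\langle v,\phi(h)\rangle,\qquad y=v\,\phi'(h),\quad z=W^\top y.$$

| parameter | initialization | learning rate | $n\nabla f$ |
|---|---|---|---|
| $U\in\mathbb R^{n\times d}$ | $\mathcal N(0,1)$ | $\eta_1$ | $(\phi'(a)z)\,\xi^\top$ |
| $W\in\mathbb R^{n\times n}$ | $\mathcal N(0,1/n)$ | $\eta/n$ | $yx^\top$ |
| $v\in\mathbb R^n$ | $\mathcal N(0,1)$ | $\eta$ | $\phi(h)$ |

Here $\eta>0$ is fixed and $0<\eta_1\le\eta$. The *error signal* $\chi$ lists the derivatives of the loss with respect to the outputs $f(\xi_i)$. The optimizer receives the scaled gradient $g=\sum_i\chi_i\,n\nabla f(\xi_i)$.

At step $t$, each entry decreases by its learning rate times
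$$Q_t(g_0,\dots,g_t)=\frac{\sum_sA_{ts}g_s}{\sqrt{\sum_sB_{ts}g_s^2+\epsilon^2}},\qquad A_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^{t+1}},\qquad B_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^{t+1}},$$
with $0/0=0$. We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, or else $\beta_1=\beta_2=0$. Cauchy–Schwarz then gives $|Q_t|\le C$ uniformly in $t$ and $\epsilon$. The first update is
$$Q_0(g)=\mathrm{sgn}_\epsilon(g):=g/\sqrt{g^2+\epsilon^2}.$$

The μP of [1] is the case $\eta_1=\eta$ with $\epsilon>0$ fixed. Taking $\epsilon=n^{-\kappa}$ raises its gradient exponents $d_l$ by $\kappa$. We write $\kappa=\infty$ for scale-invariant Adam, $\epsilon=0$. A superscript $+$ marks a quantity after the first step.

**Remark 2.1 (Units).** Our $\epsilon$ is $n$ times the constant applied to raw gradients. The customary raw value $10^{-8}$ therefore has $\epsilon\le n^{-1/2}$ for all $n\le2\cdot10^5$.

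## 2.2 Condensation in One Step

**Definition 2.2.** A *pattern of order $p$* consists of fixed positions $0\le\theta_1<\dots<\theta_N\le1$ and nonzero numbers $\chi_i$ such that $\sum_i\chi_i\theta_i^j=0$ for $0\le j<p$.

The *parity pattern* has positions $i/2^p$ for $0\le i<2^p$, with $\chi_i=\pm1$ according to the parity of the binary digit sum of $i$. It is a composition of $p$ difference operators, so it has order $p$. For $p=1$ it is a pair of points with opposite labels.

**Theorem 2.3 (Condensation).** Fix a pattern of order $p$ and a number $\nu<1/2$. Suppose
$$\delta\to0,\qquad n\delta\to\infty,\qquad 0\le\epsilon=O(\delta^{p-1/2}),\qquad \eta_1\ge\eta\delta^\nu.$$
Take one Adam step on the inputs $(1,\delta\theta_i)$ with error signal $\chi+e$, where $\|e\|=o_P(\delta^{p-1/2})$. Then on the input $(1,0)$,
$$h^+=B-\rho\,\bar Y+E,$$
where

- the bulk $B$ satisfies $|B|_q=O_P(1)$ for every $q<\infty$;
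- $\bar Y$ is supported on $O_P(n\delta)$ neurons and $|\bar Y|_2=1$;
- $\rho=\Theta_P(\eta_1)$ is nonnegative and $|E|_2=o_P(\eta_1)$.

Moreover, for every $2\le q\le\infty$,
$$|\mathrm{relu}(h^+)|_q=\Omega_P\big(\eta_1\,\delta^{1/q-1/2}\big).\tag{2}$$

Standard losses meet the hypothesis on $e$, because $f=O_P(n^{-1/2})$ at initialization. Give the parity pattern the labels $-\chi_i$. The hinge loss then has $e=0$ with probability tending to one. For $p=1$, the squared and logistic losses also qualify, since $n^{-1/2}=o(\delta^{1/2})$.

When $\eta_1=\eta$, no ket describes $h^+$. An iid vector with finite variance has vanishing mass on every set of $o(n)$ coordinates. It cannot be coupled to $h^+$ with error $o_P(1)$ in $|\cdot|_2$.

The next theorem limits how large the outliers can be.

**Theorem 2.4 (Upper Bound).** Fix $p$, $d$ and the batch size. Let the first update function be $\Lambda$-Lipschitz with $|Q_0(g)|\le1+|g|$. Let the training and test inputs be deterministic and bounded. Let the error signal be $\chi+e$, with $\chi$ deterministic and bounded and $\|e\|=O_P(n^{-1/2})$. All of these may depend on $n$. Then, with probability tending to one,
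$$|h^+|_\infty\le(1+\Lambda)(\log n)^C.$$

SGD has $\Lambda=1$ and Adam has $\Lambda=1/\epsilon$.

**Corollary 2.5 (The Largest ReLU Activation).** Let $p=1$, $\eta_1=\eta$ and $\epsilon=n^{-\kappa}$ with $0<\kappa\le\infty$. In the setting of Theorem 2.4, every activation after one Adam step is at most $n^{\min(\kappa,1/2)+o(1)}$ with probability tending to one. Two inputs with opposite labels attain this exponent. After one SGD step, the exponent is $0$.

## 2.3 Stability Thresholds

Stability in [1] requires every feature vector to have bounded $|\cdot|_2$, with a constant that may depend on the data. We ask when the constant can be uniform.

**Definition 2.6.** Training is *uniformly stable* if $|a|_2$, $|x|_2$, $|h|_2$, $|\phi(h)|_2$ and $f$ are $O_P(1)$ after any fixed number of steps. This must hold for all error signals and all sequences of bounded datasets of fixed size and dimension.

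**Theorem 2.7 (Thresholds).** Let $p\ge2$, $\epsilon=n^{-\kappa}$ and $\eta_1=\eta n^{-r}$ with $r\ge0$.

1. If $r=0$, then for every $\kappa>0$ some sequence of bounded datasets has
$$|\phi(h^+)|_2=\Omega_P\Big(\min\big\{n^{\kappa(p-1)/(2p-1)},\,(n/\log n)^{(p-1)/2}\big\}\Big).$$
2. If $\epsilon=0$, training is uniformly stable if and only if $r\ge\dfrac{p-1}{2p}$.

At $\kappa=0$, Theorem 2.4 gives a polylogarithmic bound. So the exponent chosen in [1] is exactly the threshold for polynomial growth in the first step.

Part 2 replaces the condition $r_1\ge0$ of [1, §2.8] by a strictly stronger one. For squared ReLU it is $r_1\ge1/4$. Uniformly stable scale-invariant Adam therefore cannot learn first-layer features in the limit.

## 2.4 Instability on a Fixed Dataset

So far the data depend on $n$. A network can also create nearby inputs internally, because in μP a narrow readout has size $n^{-1/2}$ at initialization. Consider
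$$F(\omega)=f\big(1,\ \langle w,\phi(w'\omega)\rangle\big),\qquad\omega\in\mathbb R,$$
where $w,w'\in\mathbb R^n$ are initialized and trained like $v$. This is an MLP with a bottleneck of width one. The first column $u$ of $U$ is the bias after the bottleneck. The architecture is representable in the sense of [1, §2.9], and for $p\ge2$ its nonlinearities meet the smoothness assumption there.

**Theorem 2.8 (Frozen or Unstable).** Train $F$ with the hinge loss on the inputs $\omega_i=(i/2^p)^{1/p}$, $0\le i<2^p$, with parity labels. Let $\eta_1=\eta$ and $\epsilon=n^{-\kappa}$.

1. If $\kappa<(2p-1)/4$, then $|u^+-u|_2\to0$ in probability.
2. If $(2p-1)/4\le\kappa\le\infty$, then on the training input $\omega_0=0$,
$$|\mathrm{relu}(h^+)|_\infty=\Omega_P(n^{1/4}),\qquad|\phi(h^+)|_2=\Omega_P(n^{(p-1)/4}).$$

Thus the stability of μP for general architectures does not extend to scale-invariant Adam.

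## 2.5 Width versus Training Time

Now keep every assumption of [1]. Let $p=3$ and $\eta_1=\eta$, and fix any $\epsilon>0$. At step $t=0,1,\dots$, train on the single input $\xi_t=\mathbf e_t+\mathbf e_{t+1}$ with error signal $-1$. Here the $\mathbf e_t$ are standard basis vectors, so any finite horizon uses a finite dataset in finite dimension.

Let $X_t(n)=|\phi(h)|_2$ on the input $\xi_t$, computed after $t$ steps. By the Master Theorem of [1], $X_t(n)$ converges almost surely to a finite number $X_t(\infty)$.

**Theorem 2.9 (Doubly Exponential Width).** We have
$$\sum_t2^{-t}\log\big(1+X_t(\infty)\big)=\infty,\qquad\text{whereas}\qquad\mathbb EX_t(n)\le C(t+1)^3n\quad\text{for all }t,n.$$
Hence, for infinitely many $t$, every width $n\le\exp(2^t/t^2)$ satisfies
$$\Pr\big[X_t(n)\ge X_t(\infty)/2\big]\le1/2.$$

So the convergence of the feature kernel in [1] cannot be made uniform over $2\log_2\log n$ steps, even up to a factor of two.

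**Remark 2.10 (Scope).** None of this contradicts a theorem of [1]. We do not settle the case $\epsilon=0$ for a plain MLP on a fixed dataset. Theorem 2.3 uses the finite smoothness of $\mathrm{relu}^p$ and makes no claim about analytic activations. We prove no upper bound matching Theorem 2.9.

## 2.6 Proof Sketch

A first-layer update is a function of $W^\top Y$, where $Y$ is the backward vector of the batch. When the updated features pass through $W$, the result contains a multiple of $Y$. In the language of [1], this is the dot-ket. Adam discards the scale of $Y$, so the multiple has size $\eta_1Y/|Y|_2$.

**One step.** On a pattern of order $p$, the terms of $Y$ cancel to order $\delta^p$ at every neuron that stays on one side of the kink of $\phi$. The remaining $\delta$-fraction of neurons contributes entries of size $\delta^{p-1}$, and these dominate $|Y|_2$. After normalization they have size $\delta^{-1/2}$.

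**Many steps.** For $p=3$, the backward vector is quadratic in $h$. Each step thus adds a multiple of $v\,\mathrm{relu}(h)^2$ to the next preactivation. This repeatedly squares the upper tail of the ket. At width $n$, the squaring must stop near $\sqrt n$.

# 3 Proofs of the One-Step Results

In Sections 3.1–3.3, write $U=(u,u')$ and $s_i=\delta\theta_i$. Let $a^i,x^i,h^i,y^i$ be the initial vectors on the input $(1,s_i)$. Define
$$Y_j=\sum_i\chi_is_i^jy^i\quad(0\le j<p),\qquad m_j=\binom pj u^{p-j}(u')^j\,1[u>0]\quad(0\le j\le p).$$
Let $P$ be the orthogonal projection onto the span of the $m_j$ and the $x^i$. It has bounded rank and depends only on $U$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(U,v,WP)$.

## 3.1 The Backward Vector Is Sparse

**Lemma 3.1.** Suppose $\delta\to0$ and $n\delta\to\infty$. There is an $\mathcal F$-measurable set $S$ with $\#S=O_P(n\delta)$ such that $Y:=1_SY_0$ satisfies
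$$|Y|_2=O_P(\delta^{p-1/2}),\qquad|\mathrm{relu}(-Y)|_2=\Omega_P(\delta^{p-1/2}),$$
$$|Y_0-Y|_2+\sum_{j=1}^{p-1}|Y_j|_2=O_P(\delta^p).$$

*Proof.* Write $x^i=\sum_{j=0}^pm_js_i^j+r^i$. The sum equals $(u+s_iu')^p1[u>0]$, so entrywise
$$|r^i|\le\delta^p|u'|^p\,1\big[|u|\le\delta|u'|\big].$$
Thus $\mathbb E|r^i|_2^2\le C\delta^{2p+1}$.

The Gram matrix $(\langle m_j,m_k\rangle)$ converges in probability to a positive definite matrix, since distinct monomials are linearly independent on a half-plane. With probability tending to one, its eigenvalues therefore lie in $[c,C]$, and $|r^i|_2\le\delta^{p+1/4}$ for all $i$. Condition on such a $U$.

Put $H_j=Wm_j$ and $R^i=Wr^i$, so that
$$h^i=\sum_{j=0}^pH_js_i^j+R^i.$$
These vectors are jointly Gaussian, iid across neurons, and independent of $v$. We work at one neuron and omit its index. Define
$$M=\sum_{j=1}^p|H_j|+\delta^{-p}\sum_i|R^i|,\qquad S=\{|H_0|\le\delta M\}.$$
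Then $|h^i-H_0|\le\delta M$ for all $i$.

*On $S$.* Regress each Gaussian in $M$ on $H_0$. This gives $M\le C|H_0|+M'$, where $M'$ is independent of $H_0$ and has bounded moments. For small $\delta$, on $S$ we get $|H_0|\le2\delta M'$ and $M\le2M'$. The density of $H_0$ is bounded, so
$$\mathbb E[1_SM^k]\le C_k\delta\qquad(k\ge0).$$
The case $k=0$ bounds $\#S$. On $S$ we also have $|y^i|\le C|v|(\delta M)^{p-1}$. Hence $\mathbb E[1_SY_j^2]\le C\delta^{2p-1+2j}$.

*Off $S$.* All the $h^i$ have the sign of $H_0$, so $y^i=pv\,1[H_0>0]\,(h^i)^{p-1}$. Expand the power as a polynomial in $s_i$ of degree less than $p$, plus a remainder. The coefficients do not depend on $i$ and are at most $C(|H_0|+M)^{p-1}$. The remainder is at most $C\delta^p(|H_0|+M)^{p-1}$.

The sum $\sum_i\chi_is_i^k$ vanishes for $k<p$ and is $O(\delta^p)$ otherwise. Therefore, for every $j$,
$$|Y_j|\le C\delta^p|v|(|H_0|+M)^{p-1}.$$
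Markov's inequality now gives all the upper bounds in the lemma.

*The lower bound.* Note that $N\ge2$. Choose $c>0$ and a small box $J$ around $(-(\theta_{N-1}+\theta_N)/2,\,1)$ such that every $(t,t')\in J$ satisfies
$$t+\theta_Nt'\ge2c,\qquad t+\theta_it'\le-2c\quad(i<N).$$
The density of $(H_0,\dots,H_p)$ is bounded below on compact sets. So the event
$$(H_0/\delta,H_1)\in J,\qquad|H_j|\le1\ \ (j\ge2),\qquad v\chi_N\le-|\chi_N|$$
has probability at least $c'\delta$. Each $R^i$ has standard deviation at most $\delta^{5/4}$, so $\Pr[\max_i|R^i|>c\delta/2]=o(\delta)$.

On the first event minus the second, for small $\delta$, we have $h^N\ge c\delta$ and $h^i<0$ for $i<N$. The neuron then lies in $S$, and
$$Y=v\chi_N\phi'(h^N)\le-c''\delta^{p-1}.$$
The number of such neurons is binomial with mean at least $c'n\delta/2\to\infty$. It exceeds half its mean with probability tending to one, which proves the lower bound. ∎

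## 3.2 The Update of the First Layer

Let $\sigma=|Y|_2=\Theta_P(\delta^{p-1/2})$. We work on the event $\sigma>0$, whose probability tends to one. Put $\bar Y=Y/\sigma$ and $\tau=\epsilon/\sigma$.

Take an independent copy $W'$ of $W$ and set
$$\tilde W=W'P+W(I-P),\qquad V=W-\tilde W=(W-W')P.$$
Given $U$, the matrices $WP$ and $W(I-P)$ are independent. So $\tilde W$ has iid $\mathcal N(0,1/n)$ entries and is independent of $\mathcal F$. Consequently
$$\zeta:=\tilde W^\top\bar Y\sim\mathcal N(0,I_n)$$
is independent of $\mathcal F$.

Choose a basis $(\psi_k)$ of the range of $P$ that is orthonormal for $\langle\cdot,\cdot\rangle$ and depends only on $U$. Then $V=\frac1n\sum_k\gamma_k\psi_k^\top$, where $\gamma_k=(W-W')\psi_k\sim\mathcal N(0,2I_n)$. For every vector $D$ and every $q<\infty$, this and (1) give
$$|VD|_q\le|D|_2\sum_k|\gamma_k|_q=O_P(|D|_2),\qquad|V^\top\bar Y|_2\le\sum_k|1_S\gamma_k|_2=o_P(1).\tag{3}$$

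The scaled gradient of $u$ is
$$g=\sum_i(\chi_i+e_i)\,\phi'(a^i)\,W^\top y^i.$$

**Lemma 3.2.** Suppose $\delta\to0$, $n\delta\to\infty$ and $\|e\|=o_P(\delta^{p-1/2})$. For any sequence $\epsilon\ge0$,
$$\big|\mathrm{sgn}_\epsilon(g)-\mathrm{sgn}_\tau(\phi'(u)\zeta)\big|_4=o_P(1).$$

*Proof.* Let $S'=\{\beta:|u_\beta|\le\delta|u'_\beta|\}$, so that $\#S'=O_P(n\delta)$. Off $S'$,
$$\phi'(a^i)=\sum_{j<p}m'_js_i^j,\qquad m'_j=p\binom{p-1}ju^{p-1-j}(u')^j\,1[u>0].$$
In particular $m_0'=\phi'(u)$. Off $S'$, the $\chi$-part of $g$ therefore equals $\sum_{j<p}m'_j\,W^\top Y_j$.

By Cauchy–Schwarz and $\|W\|=O_P(1)$, the $e$-part of $g$ is $O_P(\|e\|)=o_P(\sigma)$ in $|\cdot|_1$. By Lemma 3.1, the terms involving $Y_0-Y$ and $Y_j$ for $j\ge1$ are likewise $O_P(\delta^p)=o_P(\sigma)$. Finally, $W^\top\bar Y=\zeta+V^\top\bar Y$. With (3), we obtain
$$\big|(1-1_{S'})\big(g/\sigma-\phi'(u)\zeta\big)\big|_1=o_P(1).\tag{4}$$

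Now $\mathrm{sgn}_\epsilon(g)=\mathrm{sgn}_\tau(g/\sigma)$. For every $\tau\ge0$ and $s\ne0$ we have $0\le\mathrm{sgn}_\tau'(s)\le1/|s|$. At coordinates outside $S'$ with $u_\beta<0$, both vectors in the lemma are exactly zero.

Fix $0<t<1$. Discard $S'$, the coordinates where the error in (4) exceeds $t^2$, and the coordinates with $u_\beta>0$ and $|\phi'(u_\beta)\zeta_\beta|<2t$. The discarded fraction tends to zero in probability as $n\to\infty$ and then $t\to0$. At every remaining coordinate the two vectors differ by at most $t$. They differ by at most $2$ everywhere, so the lemma follows. ∎

## 3.3 Proof of Theorem 2.3

On the input $(1,0)$ we have $x=\phi(u)$ and $x^+=\phi(u-\eta_1\mathrm{sgn}_\epsilon(g))$. Define
$$D=\phi\big(u-\eta_1\mathrm{sgn}_\tau(\phi'(u)\zeta)\big)-\phi(u),\qquad\rho=-\langle\zeta,D\rangle.$$
On $[u_\beta-\eta,u_\beta+\eta]$, the function $\phi$ has Lipschitz constant at most $p(|u_\beta|+\eta)^{p-1}$. Lemma 3.2 and Hölder's inequality give
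$$|D|_2=O_P(\eta_1),\qquad|x^+-x-D|_2=o_P(\eta_1).$$

In particular $\rho=O_P(\eta_1)$. Each term $-\zeta_\beta D_\beta$ is nonnegative, because $\phi$ is nondecreasing. If $u_\beta\ge1$ and $\zeta_\beta\le-1$, the term is at least $\eta_1\mathrm{sgn}_\tau(1)$. Such $\beta$ make up a positive limiting fraction, and $\tau=O_P(1)$ by the hypothesis on $\epsilon$. Hence $\rho=\Theta_P(\eta_1)$.

Let $\Pi=\frac1n\bar Y\bar Y^\top$, so that $\Pi\tilde WD=-\rho\bar Y$. Then $h^+=W^+x^+=B-\rho\bar Y+E$, where
$$B=Wx+(W^+-W)x^++VD+(I-\Pi)\tilde WD,\qquad E=W(x^+-x-D).$$
We have $|E|_2=o_P(\eta_1)$. Each term of $B$ is $O_P(1)$ in every $|\cdot|_q$ with $q<\infty$:

- Given $U$, the entries of $Wx$ are Gaussian with variance $|x|_2^2=O_P(1)$.
- The entries of $W^+-W$ are at most $\eta/n$, so $|(W^+-W)x^+|_\infty\le\eta|x^+|_1=O_P(1)$.
- The term $VD$ is bounded by (3).
- Given $\mathcal F$, the matrix $(I-\Pi)\tilde W$ is independent of $\zeta$, and hence of $D$. The entries of the last term are therefore conditionally centered Gaussians of variance at most $|D|_2^2$.

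This proves the decomposition. For (2), choose $k$ with $1/2-1/k>\nu$. By (1),
$$|1_SB|_2=O_P(\delta^{1/2-1/k})=o_P(\eta_1).$$
Since relu is 1-Lipschitz, Lemma 3.1 gives
$$|1_S\,\mathrm{relu}(h^+)|_2\ge\rho\,|\mathrm{relu}(-\bar Y)|_2-|1_SB|_2-|E|_2=\Omega_P(\eta_1).$$
A second application of (1) yields (2). ∎

## 3.4 Proof of Theorem 2.4

Write $\ell$ for a fixed power of $\log n$ that may increase from line to line. Superscripts $i$ refer to the training inputs $\xi_i$.

With probability tending to one, $\|W\|\le3$, $\|e\|\le\ell/\sqrt n$, and all entries of $U$, $v$, $h^i$ and $W^\top y^i$ are at most $\ell$ in absolute value. For the last of these, condition on $(U,W)$. Each entry of $W^\top y^i$ is then Gaussian with variance at most $\|W\|^2|\phi'(h^i)|_\infty^2$.

The scaled gradient of $U$ is
$$G=\sum_i(\chi_i+e_i)\big(\phi'(a^i)\,W^\top y^i\big)\xi_i^\top.$$
Let $G^{(\alpha)}$ be the same expression with $e$ and the $\alpha$th entry of every $y^i$ set to zero. It is independent of the row $W_\alpha$. On the event above, $\|G-G^{(\alpha)}\|_F\le\ell$ for all $\alpha$, and the entries of both matrices are at most $\ell$.

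Let $x^{(\alpha)}$ be the first-layer features of the test input after updating $U$ with $G^{(\alpha)}$. Then
$$|x^+|_\infty,\ |x^{(\alpha)}|_\infty\le\ell,\qquad\|x^+-x^{(\alpha)}\|\le\Lambda\ell.$$
Write
$$h^+_\alpha=W_\alpha x^{(\alpha)}+W_\alpha\big(x^+-x^{(\alpha)}\big)+(W^+-W)_\alpha x^+.$$
The first term is $|x^{(\alpha)}|_2$ times a standard Gaussian. By a union bound, it is at most $\ell$ for all $\alpha$ with probability tending to one. The second term is at most $3\Lambda\ell$. The third is at most $\ell$, since the entries of $W^+-W$ are at most $\ell/n$. ∎

## 3.5 Proofs of the Thresholds

All the lower bounds use the parity pattern.

*Proof of Corollary 2.5.* For the upper bound, combine Theorem 2.4 with $|h^+|_\infty\le\sqrt n\,|h^+|_2=O_P(\sqrt n)$. First-layer activations are polylogarithmic, as in Section 3.4. For the lower bound, apply (2) with $q=\infty$ and $\delta=\max\{\epsilon^2,(\log n)/n\}$. ∎

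*Proof of Theorem 2.7.* Taking $q=2p$ in (2) gives
$$|\phi(h^+)|_2=\Omega_P\big(\eta_1^p\,\delta^{-(p-1)/2}\big).\tag{5}$$
Part 1 follows with $\delta=\max\{\epsilon^{2/(2p-1)},(\log n)/n\}$.

For part 2, first let $r<(p-1)/2p$. Take $\delta=(\log n)/n$ and $r<\nu<1/2$. Then the right side of (5) diverges.

Now let $r\ge(p-1)/2p$. After a fixed number $t$ of steps, the entries of $U$, $W$ and $v$ have moved by $O(\eta_1)$, $O(1/n)$ and $O(1)$, whatever the error signals. Hence $|a_t|_2$ and $|x_t|_2$ are $O_P(1)$, and $|x_t-x_0|_2=O_P(\eta_1)$. In
$$h_t=h_0+(W_t-W)x_t+W(x_t-x_0),$$
the first two terms are $O_P(1)$ in $|\cdot|_{2p}$. So is the third, because $|\cdot|_{2p}\le n^{(p-1)/2p}|\cdot|_2$. Thus $|\phi(h_t)|_2=O_P(1)$, and $|f_t|\le|v_t|_2|\phi(h_t)|_2=O_P(1)$. ∎

*Proof of Theorem 2.8.* At initialization, the bottleneck maps $\omega_i$ to $\langle w,\phi(w')\rangle\,i/2^p$. The number $\delta=|\langle w,\phi(w')\rangle|$ is $\Theta_P(n^{-1/2})$ and independent of $(U,W,v)$. Its sign can be absorbed into $u'$.

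Theorem 2.3 and Lemma 3.2 hold along every admissible deterministic sequence $\delta$. They therefore hold uniformly for $\sqrt n\,\delta$ in a compact subset of $(0,\infty)$, and we may apply them conditionally on $(w,w')$.

If $\kappa<(2p-1)/4$, then $\tau\to\infty$ in probability, and Lemma 3.2 gives part 1. Otherwise $\epsilon=O(\delta^{p-1/2})$ on each such compact set. The bottleneck maps $\omega_0=0$ to $0$ for all values of $(w,w')$, including the updated ones. So (2) and (5) give part 2. ∎

# 4 Proof of the Width Lower Bound

In this section, constants do not depend on $t$.

## 4.1 Finite Width

Let $u_t$ be the initial column of $U$ belonging to $\mathbf e_t$. After $t$ steps, this column has been updated at most once, and column $t+1$ is unchanged. So on the input $\xi_t$, the entries of $a-u_t-u_{t+1}$ are bounded by $C$. All moments of $|x|_2$ are therefore bounded.

Also $\|W_t\|\le\|W\|+Ct$. Hence
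$$X_t(n)\le|h|_6^3\le n|h|_2^3\le n(\|W\|+Ct)^3|x|_2^3,$$
which gives the stated bound on $\mathbb EX_t(n)$.

If the series in Theorem 2.9 diverges, then $\log(1+X_t(\infty))\ge2^t/t^{3/2}$ for infinitely many $t$. Markov's inequality then gives the last assertion of the theorem. It remains to prove the divergence.

## 4.2 The Infinite-Width Limit

We use the ket construction and Master Theorem of [1, §2.6], with the μ-limit equations of [1, §2.7]. From now on, $a_t,x_t,h_t,y_t,z_t$ denote the kets at step $t$ on the input $\xi_t$.

Put $F_t(g)=Q_t(0,\dots,0,g)$. Since $Q_t$ is odd and the error signal is $-1$, the limit equations read
$$a_0=u_0+u_1,\qquad a_{t+1}=u_{t+1}+u_{t+2}+\eta F_t\big(\phi'(a_t)z_t\big),$$
$$x_t=\phi(a_t),\qquad y_t=v_t\,\phi'(h_t),$$
$$h_t=\hat h_t+\sum_{s<t}\rho_{ts}y_s+b_t,\qquad z_t=\hat z_t+\sum_{s\le t}\lambda_{ts}x_s+c_t.$$

The variables $v,u_0,u_1,\dots$ are independent standard Gaussians, and $|v_t-v|\le Ct$. The processes $\hat h$ and $\hat z$ are centered Gaussian, independent of each other and of these variables. Their covariances and the coefficients are
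$$\mathbb E\hat h_s\hat h_t=\mathbb Ex_sx_t,\qquad\mathbb E\hat z_s\hat z_t=\mathbb Ey_sy_t,\qquad\rho_{ts}=\mathbb E\frac{\partial x_t}{\partial\hat z_s},\qquad\lambda_{ts}=\mathbb E\frac{\partial y_t}{\partial\hat h_s}.$$
With primes marking an independent copy, the hidden-weight updates contribute
$$b_t=\eta\sum_{s<t}\mathbb E'\big[Q_s(y_0x_0',\dots,y_sx_s')\,x_t'\big],\qquad c_t=\eta\sum_{s<t}\mathbb E'\big[Q_s(y_0'x_0,\dots,y_s'x_s)\,y_t'\big].$$
Finally, $X_t(\infty)=\|\phi(h_t)\|_{L^2}$.

For fixed $\epsilon>0$, the functions $Q_t$ and their first partial derivatives are uniformly bounded. This has three consequences.

- $|a_t-u_t-u_{t+1}|\le C$, so every moment of $x_t$ is bounded uniformly in $t$.
- $|b_t|\le Ct$.
- As a function of $x_0,\dots,x_{t-1}$, the term $c_t$ is bounded by $Ct\|y_t\|_{L^2}$. Its partial derivatives are bounded by $Ct\|y_t\|_{L^2}\max_{s<t}\|y_s\|_{L^2}$.

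## 4.3 Bounding the Coefficients

Call a nonnegative sequence $(K_t)$ *tame* if $\sum_t2^{-t}\log(1+K_t)<\infty$. Tame sequences include $\exp(Ct^2)$. They are closed under sums, products, fixed positive powers and shifts. By exchanging the order of summation, they are also closed under $K_t\mapsto\prod_{s\le t}(1+K_s)$, and hence under running maxima.

**Lemma 4.1.** If $X_t(\infty)$ is tame, then $\rho_{t+1,t}>0$, and both $1/\rho_{t+1,t}$ and $\max_{s<t}|\rho_{ts}|$ are tame.

*Proof.* Hölder's inequality gives $\|y_t\|_{L^2}\le3\|v_t\|_{L^6}X_t(\infty)^{2/3}$, so $\|y_t\|_{L^2}$ is tame.

*The coefficients $\lambda_{ts}$.* Let $\Sigma_t=(\mathbb Ex_rx_s)_{r,s\le t}$. The Gaussian $u_{t+1}$ is independent of $(x_0,\dots,x_{t-1},a_t-u_{t+1})$. Also, $|a_t-u_{t+1}|\le C$ with probability at least $c$. Hence $x_t$ has $L^2$ distance at least $c$ from the span of its predecessors.

It follows that $\det\Sigma_t\ge c^{t+1}$. The entries of $\Sigma_t$ are bounded, so $\|\Sigma_t^{-1}\|$ is tame. Gaussian integration by parts gives
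$$\sum_{s\le t}(\Sigma_t)_{rs}\lambda_{ts}=\mathbb E\hat h_ry_t\qquad(r\le t).$$
So $\max_s|\lambda_{ts}|$ is tame, and then so is $\|z_t\|_{L^2}$.

*The leading coefficient.* The chain rule gives
$$\rho_{t+1,t}=\eta\,\mathbb E\big[\phi'(a_{t+1})\,F_t'(\phi'(a_t)z_t)\,\phi'(a_t)\big],$$
where
$$F_t'(g)=\frac{A_{tt}\,\epsilon^2}{(B_{tt}g^2+\epsilon^2)^{3/2}}\ge\frac c{(1+|g|)^3}.$$
The integrand is nonnegative. By restricting $u_t,u_{t+1},u_{t+2}$ to a fixed interval, we have $a_t,a_{t+1}\in[1,C]$ with probability at least some $c_0>0$. By Chebyshev's inequality, $|z_t|\le\sqrt{2/c_0}\,\|z_t\|_{L^2}$ outside probability $c_0/2$. Therefore
$$\rho_{t+1,t}\ge c\,(1+\|z_t\|_{L^2})^{-3}.$$

*The remaining coefficients.* Fix $s<T$ and put
$$\Xi=2+\max_{r\le T+1}|u_r|+\max_{r\le T}\frac{|\hat z_r|}{1+\|y_r\|_{L^2}},\qquad J_t=1+\max_{r\le t}\Big|\frac{\partial a_r}{\partial\hat z_s}\Big|.$$
There is a tame sequence $K_t$, independent of $s$ and $T$, such that for $t\le T$,
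$$|a_t|\le C\Xi,\qquad|z_t|\le K_t\Xi^3,\qquad|\partial z_t/\partial\hat z_s|\le K_t\Xi^2J_t.$$
Differentiate the recursion for $a_{t+1}$. After enlarging $K_t$, we get $J_{t+1}\le K_t\Xi^4J_t$, with $J_0=1$. Thus
$$|\rho_{Ts}|\le C\,\mathbb E\big[\Xi^{4T+2}\big]\prod_{t<T}K_t\le(CT)^{CT}\prod_{t<T}K_t,$$
which is tame. ∎

## 4.4 Proof of Theorem 2.9

Suppose for contradiction that $X_t(\infty)$ is tame. For $A\ge1$ and a horizon $T$, consider the event
$$v\ge C_1(T+1),\qquad\hat h_0\in[A,A+1],\qquad|\hat h_t|\le C_1(A+t)\quad(t\le T).$$
Choose $C_1$ large, independently of $A$ and $T$. On this event, $v\ge1$ and $v/2\le v_t\le3v/2$ for $t\le T$.

Given $\hat h_0\in[A,A+1]$, each $\hat h_t$ is Gaussian with mean $O(A)$ and variance $O(1)$. By a union bound, the third condition then has probability at least $1/2$. So the event has probability at least $c_Ae^{-CT^2}$, with $c_A>0$ independent of $T$.

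Set $h_{-1}=0$. Suppose that on this event $0<h_0\le\dots\le h_t$ for some $t<T$. Then $y_s=3v_sh_s^2$ for $s\le t$. By Lemma 4.1,
$$h_{t+1}\ge v\Big(\frac{h_t^2}{K_t}-K_th_{t-1}^2\Big)-K_tA\tag{6}$$
for a tame sequence $K_t\ge1$ that depends on neither $A$ nor $T$.

Put $\Gamma=\sum_t2^{-t}\log(2K_t)\in(0,\infty)$, so that $2K_t\le e^{\Gamma2^t}$. Fix $A=e^{10\Gamma}$. We claim that on the event, for all $t\le T$,
$$h_t\ge2K_th_{t-1},\qquad2^{-t}\log h_t\ge10\Gamma-\sum_{s<t}2^{-s}\log(2K_s)\ge9\Gamma.\tag{7}$$

This holds at $t=0$, since $h_0=\hat h_0\ge A$. Assume it holds up to time $t$. The first inequality gives $K_th_{t-1}^2\le h_t^2/(4K_t)$. The second gives $h_t^2\ge e^{18\Gamma2^t}\ge4K_t^2A$, so $K_tA\le h_t^2/(4K_t)$.

By (6), $h_{t+1}\ge h_t^2/(2K_t)$. This proves the second inequality of (7) at time $t+1$. It also gives $h_{t+1}/h_t\ge e^{8\Gamma2^t}\ge2K_{t+1}$, which is the first.

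Consequently $h_T\ge e^{9\Gamma2^T}$ with probability at least $c_Ae^{-CT^2}$, and
$$X_T(\infty)\ge\sqrt{c_A}\,\exp\big(27\,\Gamma\,2^T-CT^2\big)\qquad\text{for every }T.$$
The terms $2^{-T}\log(1+X_T(\infty))$ do not tend to zero. This contradicts tameness. ∎
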